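\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{definition}[thm]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\coh}{\mathsf{e}}

\title{The Query Complexity of Quantum Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum policy iteration stores a value function in the amplitudes of a quantum state and then extracts a nearly greedy policy from it. In this paper, we determine the query cost of the extraction up to a constant factor. Suppose that a unitary, available with its inverse and controlled versions, prepares a table of nonnegative amplitudes with $S$ rows and $A\ge2$ columns. For $\epsilon\le 1/2$, finding in every row an entry within $\epsilon$ of the row maximum, with bounded error, takes
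\[
\Theta\left(\min\left\{\frac1{\epsilon^2},\ \frac{S^{1/4}}{\epsilon^{3/2}\log\log(4+1/(S\epsilon^2))},\ \frac{S^{1/2}A^{1/4}}{\epsilon}\right\}\right)
\]
queries. At high precision the cost grows as the fourth root of the number of actions, whereas quantum maximum finding and tomography both give the square root. The case $S=1$ settles the query complexity of finding an approximately largest amplitude of a nonnegative state. We do not bound the number of gates between queries.
\end{abstract}

\section{Introduction}

Many quantum machine learning algorithms return their answer in the amplitudes of a quantum state, and their usefulness depends on the cost of reading that answer. In the quantum policy iteration framework of Cherrat, Kerenidis and Prakash \cite{CKP}, an evaluation circuit prepares the normalized value function $\ket{Q^\pi}$ of an environment with $S$ states and $A$ actions. The improvement step measures $\widetilde\bigO(1/\epsilon^2)$ copies and picks the most frequent action in each state, where $\epsilon$ is the precision on the amplitudes. The authors note that this number may be far from optimal, and they suggest trying the maximum finding algorithm of D\"urr and H{\o}yer \cite{DH}. This leads to the following question.

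\begin{center}
\emph{How many calls to the evaluation circuit does one policy improvement step need?}
\end{center}

The best earlier bound that we know of comes from tomography. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini \cite{ACGN} showed that estimating all the amplitudes to precision $\epsilon$ takes $\widetilde\Theta(\min\{1/\epsilon^2,\sqrt{SA}/\epsilon\})$ calls. Maximum finding combined with amplitude estimation takes $\widetilde\bigO(\sqrt A/\epsilon)$ calls per row, so it does not beat tomography even for $S=1$. Rattew and Rebentrost \cite{RR} find a largest amplitude of size $m$, separated from the others by a gap $\epsilon$, with $\widetilde\bigO(1/(m\epsilon))$ calls. In the worst case this is again the cost of tomography. Methods for structured amplitudes are studied in \cite{BS}. When each action has its own sampling oracle, the rate $\sqrt A/\epsilon$ is optimal \cite{WYLC,Bae}, and maximum finding is also the source of the speedup in $A$ for planning with a generative model \cite{WSKKR,Dor}.

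In this work, we show that the answer is $\Theta(\cB)$, where
\begin{equation}\label{eq:B}
\cB=\min\left\{\frac1{\epsilon^2},\ \frac{S^{1/4}}{\epsilon^{3/2}\,\ell},\ \frac{S^{1/2}A^{1/4}}{\epsilon}\right\},
\qquad \ell=\log_2\log_2\Big(4+\frac1{S\epsilon^2}\Big).
\end{equation}
We assume that $A\ge2$, that $\epsilon\le1/2$, and that the circuit prepares nonnegative amplitudes without garbage and can be inverted and controlled. Thus the measurement rule of \cite{CKP} is optimal up to logarithms when $S\ge1/\epsilon^2$. When $S$ is polynomially smaller, the rule can be improved polynomially. Up to logarithms, $\cB$ is the geometric mean of the cost of tomography and the cost of the same problem with only two actions.

In Section \ref{sec:upper}, we prove the upper bound. Informally, a coherent record of $r$ random entries out of $n$ costs $\sqrt r/\epsilon$ queries. With that record in hand, $k$ unusually large entries can be flagged with $\sqrt{kn/r}/\epsilon$ further queries. The best choice of $r$ gives $(kn)^{1/4}/\epsilon$, and random sampling reduces policy improvement to the case $k\approx S$. In Section \ref{sec:lower}, we prove the lower bound. It rests on one differential inequality for observables of single entries, applied to a distribution of entries obtained from a tridiagonal matrix. Section \ref{sec:applications} gives the consequences for policy iteration.

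Both proofs borrow ideas from $k$-distinctness, whose limiting exponent $3/4$ \cite{Bel12,BKT} reappears in \eqref{eq:B} at $S=1$ and $\epsilon=A^{-1/2}$. Storing a random subset before searching goes back to Ambainis \cite{Amb07}. Our use of several levels of stored information is inspired by the algorithm of Belovs \cite{Bel12} and the multi-collision lower bound of Liu and Zhandry \cite{LZ}. The underlying tool is the adversary method \cite{Amb02}, in its versions for state conversion \cite{LMRSS,Bel15,BY} and for continuous time \cite{FG}. We prove the forms that we need.

\section{Preliminaries}

\subsection{Policy improvement}

Consider a Markov decision process (MDP) with rewards in $[0,1]$, discount factor $\gamma$ and horizon $\Gamma=1/(1-\gamma)$. The value function $Q^\pi$ of a policy $\pi$ is an $S\times A$ table with entries in $[0,\Gamma]$. The evaluation step prepares the state with amplitudes $q=Q^\pi/\|Q^\pi\|$, where $\|\cdot\|$ is the Euclidean norm.

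\begin{definition}[Policy improvement problem]\label{def:problem}
Let $S\ge1$, $A\ge2$ and $0<\epsilon\le1/2$. The input is a unitary $U$ with $U\ket0=\ket q=\sum_{s,a}q_{s,a}\ket{s,a}$, where all $q_{s,a}\ge0$. A query is a controlled application of $U$ or $U^{-1}$. With probability at least $2/3$, the algorithm must output a policy $\pi'$ that is \emph{$\epsilon$-greedy}:
\[
q_{s,\pi'(s)}\ge\max_a q_{s,a}-\epsilon\qquad\text{for every }s.
\]
\end{definition}

A policy is $\epsilon$-greedy exactly when it is greedy for some table within $\epsilon/2$ of $q$ in the $\ell_\infty$-norm. This is the property used in the convergence analysis of \cite[Section 3.6]{CKP}. We often write $i$ for a pair $(s,a)$. All implied constants are absolute.

\subsection{Quantum state conversion}\label{sec:conversion}

Let $\ket\bot$ be an extra basis vector, and let
\[
O_q=I-(\ket\bot-\ket q)(\bra\bot-\bra q)
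\]
be the reflection that exchanges $\ket\bot$ and $\ket q$. One query prepares $(\ket\bot-\ket q)/\sqrt2$, so two queries implement a controlled $O_q$. Our algorithm uses $U$ only in this way.

Fix a finite set $\cX$ of possible tables. Consider functions $E:\cX^2\to\mathbb R$ of the form
\begin{equation}\label{eq:rep}
E(q,q')=\sum_i(q_i-q_i')\big(\ip{u_{q,i}}{v_{q'}}-\ip{v_q}{u_{q',i}}\big),
\end{equation}
with vectors in a real Hilbert space. Let $\|E\|_*$ be the infimum, over such representations, of
\[
\max_q\Big(\sum_i\|u_{q,i}\|^2\Big)^{1/2}\cdot\max_q\|v_q\|.
\]
We can rescale the vectors to balance the two factors, and we can take direct sums of representations. Hence these functions form a finite-dimensional vector space on which $\|\cdot\|_*$ is a seminorm.

The \emph{cost} of passing from a family of unit vectors $(\phi_q)$ with Gram matrix $K$ to a family with Gram matrix $K'$ is $\|K-K'\|_*$. Costs are subadditive, and a smooth path $K_t$ has cost at most $\int\|\partial_tK_t\|_*\,dt$. The next lemma is a special case of the algorithm of Belovs and Yolcu \cite{BY}.

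\begin{lem}[State conversion]\label{lem:conversion}
Suppose that $(\phi_q)_{q\in\cX}$ is reached from a constant family at cost at most $c$, where $c\ge1$. Suppose also that a fixed measurement of $\phi_q$ gives an answer that is correct for $q$ with certainty. Then, for $0<\delta<1$, a correct answer can be found with probability $1-\delta$ using $\bigO(c/\delta)$ queries.
\end{lem}

\begin{proof}
Represent $E(q,q')=1-\ip{\phi_q}{\phi_{q'}}$ as in \eqref{eq:rep}, with $\sum_i\|u_{q,i}\|^2\le2c$ and $\|v_q\|^2\le2c$. Since $\cX$ is finite, we may work in finite dimension. Put $a_q=O_q\sum_i\ket i\otimes u_{q,i}$ and $b_q=\ket\bot\otimes v_q$, where $O_q$ acts on the first factor. For two families write
\[
\{a,b\}=\ip{a_q}{b_{q'}}-\ip{O_qa_q}{O_{q'}b_{q'}}.
\]
Since $(O_q-O_{q'})\ket\bot=\ket q-\ket{q'}$, equation \eqref{eq:rep} says that $E=\{a,b\}+\{b,a\}$. Also $\{Od,Od\}=-\{d,d\}$ for every family $d$. Therefore $E=\{w,w\}$ for
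\[
w_q=\big((a_q+b_q)\oplus O_q(a_q-b_q)\big)/\sqrt2,\qquad \|w_q\|^2\le4c.
\]
For a fixed unit vector $\phi$, the families $\phi\oplus O_qw_q$ and $\phi_q\oplus w_q$ thus have the same Gram matrix. So one unitary $V$, independent of $q$, maps the first to the second.

Start from $T^{-1/2}(\phi\oplus\dots\oplus\phi\oplus w_q)$, with $T$ copies of $\phi$. In round $t$, apply $O_q$ to the last summand, and then apply $V$ to the $t$-th and last summands. After $T$ rounds every $\phi$ has become $\phi_q$. The algorithm performs these rounds with $0$ in place of the initial $w_q$. It ends within distance $2\|w_q\|/\sqrt T$ of $T^{-1/2}(\phi_q\oplus\dots\oplus\phi_q\oplus0)$, so the measurement fails with probability at most $16c/T$.
\end{proof}

\section{Quantum policy improvement}\label{sec:upper}

\subsection{General framework for the algorithm}

Fix a set $I$ of entries, a known shift $b\ge0$ and a resolution $0<\eta\le1$. We work with the rescaled entries
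\[
z_i=(q_i+b)/\eta,\qquad i\in I.
\]
Information about them is stored in two kinds of registers.

The first kind holds coherent states. For a vector $a$ in a real Hilbert space, let $\coh(a)=e^{-\|a\|^2/2}\bigoplus_{n\ge0}a^{\otimes n}/\sqrt{n!}$. Then $\ip{\coh(a)}{\coh(a')}=e^{-\|a-a'\|^2/2}$. Differentiating this identity shows that the directional derivative $\partial_w\coh(a)$ has norm $\|w\|$, is orthogonal to $\coh(a)$, and satisfies
\begin{equation}\label{eq:derivative}
\ip{\partial_w\coh(a)}{\coh(a')}=\ip{w}{a'-a}\,\ip{\coh(a)}{\coh(a')}.
\end{equation}
A \emph{feature map} $F_i$ sends a real number to a vector. The \emph{record} with features $F=(F_i)_{i\in I}$ is the state $\bigotimes_i\coh(F_i(z_i))$.

The second kind holds pointers. Fix a smooth real unit vector $\omega\in L^2(\mathbb R)$ supported in $[-1/3,1/3]$, and put $\omega_a(s)=\omega(s-a)$. Measuring $\omega_a$ gives $a$ to within $1/3$ with certainty.

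For a real function $g$, let $|g|_{F_i}$ be the least norm of a vector $w$ such that $g(z)-\ip{w}{F_i(z)}$ is constant, or $\infty$ if there is none. For a family of functions $g=(g_{i,z})$, define
\[
\|g\|_F=\max_{q\in\cX}\Big(\sum_{i\in I}\big(g_{i,z_i}(z_i)^2+|g_{i,z_i}|_{F_i}^2\big)\Big)^{1/2}.
\]
Adding features can only decrease this quantity.

\begin{lem}[Adding features and pointers]\label{lem:moves}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the feature maps $G_i$ satisfy
\begin{equation}\label{eq:minus}
\tfrac12\|G_i(z)-G_i(z')\|^2=(z-z')\big(g_{i,z}(z')-g_{i,z'}(z)\big).
\end{equation}
Then changing the features from $F$ to $F\oplus\sqrt\Lambda\,G$ costs at most $\eta^{-1}\int_0^\Lambda\|g\|_{F\oplus\sqrt\lambda G}\,d\lambda$.
\item[(ii)] Suppose that the real functions $\sigma_i$ satisfy
\begin{equation}\label{eq:plus}
\sigma_i(z)-\sigma_i(z')=(z-z')\big(g_{i,z}(z')+g_{i,z'}(z)\big).
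\end{equation}
Then appending $\bigotimes_i\omega_{\sigma_i(z_i)}$ to the record with features $F$ costs $\bigO(\|g\|_F/\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F$ be the current features and let $w$ attain $|g_{i,z}|_{F_i}$. Put
\[
y_{i,z}=g_{i,z}(z)\,\coh(F_i(z))+\partial_w\coh(F_i(z)).
\]
Then $\sum_i\|y_{i,z_i}\|^2\le\|g\|_F^2$, and \eqref{eq:derivative} gives
\begin{equation}\label{eq:multiplier}
\ip{y_{i,z}}{\coh(F_i(z'))}=g_{i,z}(z')\,\ip{\coh(F_i(z))}{\coh(F_i(z'))}.
\end{equation}

For (i), let $v_q$ be the record with the current features $F\oplus\sqrt\lambda G$, and let $K_\lambda$ be its Gram matrix. We have $-\partial_\lambda K_\lambda=\frac12\sum_i\|G_i(z_i)-G_i(z_i')\|^2K_\lambda$. Obtain $u_{q,i}$ from $v_q$ by replacing its $i$-th factor with $y_{i,z_i}/\eta$. By \eqref{eq:minus} and \eqref{eq:multiplier}, and since $z_i-z_i'=(q_i-q_i')/\eta$, these vectors represent $-\partial_\lambda K_\lambda$ in the form \eqref{eq:rep}. Now integrate over $\lambda$.

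For (ii), let $v_q$ be the record together with the pointers $\omega_{t\sigma_i(z_i)}$, for $0\le t\le1$, and let $K_t$ be its Gram matrix. Obtain $u_{q,i}$ by replacing the $i$-th coherent state with $y_{i,z_i}/\eta$ and the $i$-th pointer $\omega_a$ with $\partial_a\omega_a$. The overlap $\ip{\omega_a}{\omega_{a'}}$ is a function $\kappa(a-a')$, and
\[
\ip{\partial_a\omega_a}{\omega_{a'}}=\kappa'(a-a')=-\ip{\omega_a}{\partial_{a'}\omega_{a'}}.
\]
By \eqref{eq:plus}, the $i$-th term of \eqref{eq:rep} is therefore $K_t$ with its $i$-th factor $\kappa$ replaced by $(\sigma_i(z_i)-\sigma_i(z_i'))\kappa'$. These terms sum to $\partial_tK_t$, and we integrate over $t$.
\end{proof}

\subsection{Constructing the features}

Write $\psi[z,z']=(\psi(z)-\psi(z'))/(z-z')$ for a divided difference. We use two kinds of features, both built from a polynomial $\psi$. The scalar feature $G(z)=\psi(z)$ satisfies \eqref{eq:minus} with
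\begin{equation}\label{eq:gpoly}
g_z(z')=\tfrac12\psi(z)\,\psi[z,z'].
\end{equation}
For the second kind, let $\chi_z(s)=e^{-|s-z|}$, a unit vector in $L^2(\mathbb R)$. Direct integration gives
\[
\ip{\chi_z}{\chi_{z'}}=1-(z-z')h(z-z'),\qquad h(s)=\frac{1-(1+|s|)e^{-|s|}}{s}.
\]
As $h$ is odd, the feature $G(z)=\psi(z)\chi_z$ satisfies \eqref{eq:minus} with
\begin{equation}\label{eq:gwave}
g_z(z')=\tfrac12\psi(z)\big(\psi[z,z']+\psi(z')h(z-z')\big).
\end{equation}

We equip the Sobolev space $H^2(\mathbb R)$ with the norm $\|f\|_{H^2}=\|f\|_{L^2}+\|f''\|_{L^2}$. The function $h$ belongs to it, because $h$ is continuously differentiable, $h''$ is bounded and piecewise continuous, and both $h$ and $h''$ are $\bigO(1/|s|)$. Since $e^{-|s|}/2$ is the Green's function of $1-d^2/ds^2$, every $f\in H^2$ satisfies $f(z)=\ip{(f-f'')/2}{\chi_z}$. Consequently,
\begin{equation}\label{eq:sobolev}
|\psi f|_{F_i}\le\|f\|_{H^2}/\sqrt\lambda\qquad\text{if $F_i$ has the summand $\sqrt\lambda\,\psi(z)\chi_z$.}
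\end{equation}

We next express a smooth threshold in terms of these features. Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. The case $J=0$, in which $\psi(z)=z$, is enough for the whole upper bound except the factor $\ell$.

\begin{claim}[Threshold]\label{claim:step}
Let $\vartheta\ge1$, $J\ge0$ and $\psi(z)=z\,\mathcal T_J(z/\vartheta)$. There is a function $\sigma$, equal to $0$ for $z\le\vartheta+4$ and to $1$ for $z\ge\vartheta+5$, that satisfies \eqref{eq:plus} with functions $g_z$ having the following properties. We have $g_z=0$ for $z\le\vartheta$. For every $z$, we have $g_z(z)=\bigO(1)$ and
\[
g_z=c_z\,\psi[z,\cdot\,]+\psi f_z,\qquad |c_z|\le1,\qquad \|f_z\|_{H^2}=\bigO\Big(\frac1{\vartheta+J^2}\Big).
\]
\end{claim}

\begin{proof}
We use an elementary fact. If a function $\varphi$ and its first three derivatives are bounded by $c$ on an interval, then on that interval $\varphi[z,z']$ and its first two derivatives in $z'$ are $\bigO(c/(1+|z-z'|))$. For $|z-z'|\le1$ this follows from $\varphi[z,z']=\int_0^1\varphi'(z+t(z'-z))\,dt$. Otherwise it follows from the quotient rule.

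Let $\sigma$ be a translate of a fixed smooth monotone step with the stated values. Fix a smooth $\beta$ that vanishes on $(-\infty,-1]$ and satisfies $\beta(s)+\beta(-s)=1$. Then
\[
g_z(z')=\beta(z-z')\,\sigma[z,z']
\]
satisfies \eqref{eq:plus}. By the fact above, $g_z$ and its first two derivatives are $\bigO(1/(1+|z-z'|))$. If $z\le\vartheta$, the first factor vanishes for $z'\ge z+1$ and the second vanishes for all other $z'$.

Put $D=\psi(\vartheta+1)$. The inequality $\mathcal T_J(1+t)\ge1+J^2t$ for $t\ge0$ gives $D\ge\vartheta+J^2$. All zeros of $\psi$ are real and at most $\vartheta$, so $|\psi|\ge D$ on the half-plane $\operatorname{Re}z\ge\vartheta+1$. By Cauchy's estimates, $1/\psi$ and its first three derivatives are $\bigO(1/D)$ on $[\vartheta+2,\infty)$.

If $z<\vartheta+4$, then $g_z$ vanishes on $(-\infty,\vartheta+3]$. We take $c_z=0$, and $f_z=g_z/\psi$ extended by zero to that half-line. If $z\ge\vartheta+4$, then $g_z(z')=\sigma(z)/(z-z')$ for $z'\le\vartheta+3$. We take $c_z=\sigma(z)/\psi(z)\le1/D$ and
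\[
f_z(z')=\begin{cases}
c_z/(z-z'),& z'\le\vartheta+3,\\[2pt]
g_z(z')/\psi(z')+\sigma(z)\,(1/\psi)[z,z'],& z'\ge\vartheta+2.
\end{cases}
\]
Both expressions solve $g_z=c_z\psi[z,\cdot\,]+\psi f_z$, so they agree on the overlap. In every case $f_z$ and its first two derivatives are $\bigO(1/(D(1+|z-z'|)))$, which gives the norm bound.
\end{proof}

\subsection{Selecting the large entries}

\begin{lem}[Selection]\label{lem:select}
Let $\vartheta_i\ge\vartheta\ge1$ be known thresholds. Suppose that every $q\in\cX$ satisfies $\sum_{i\in I}z_i^2\le Z^2$ and has at most $k$ entries $i\in I$ with $z_i>\vartheta_i$. With probability $1-\delta$, we can find a set $H\subseteq I$ such that
\[
\{i\in I:z_i\ge\vartheta_i+5\}\subseteq H\subseteq\{i\in I:z_i>\vartheta_i\},
\]
and estimate every $z_i$ with $i\in H$ to within $1$, using $\bigO(L/(\eta\delta))$ queries. Here:
\begin{enumerate}
\item[(a)] We may always take $L=\min\{(kZ^2/\vartheta^2)^{1/4},\,Z/\vartheta\}$.
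\item[(b)] Suppose also that $k\le Z^2$ and that $z_i\le W$ for all $q\in\cX$ and $i\in I$, where $W\ge2$. Then for any integer $J\ge1$ we may take
\[
L=(kZ^2)^{1/4}\Big(\frac1J+W^{9J}\,(k/Z^2)^{3^{-J}/4}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
In (a), we first replace $k$ by $\min\{k,Z^2/\vartheta^2\}$, which preserves the promise. If $k<1$ we return the empty set, so assume $k\ge1$. In both cases $L\ge\sqrt k$.

Let $\psi_i$ and $\sigma_i$ come from Claim \ref{claim:step} with threshold $\vartheta_i$. We will build a record and append the pointers $\omega_{\sigma_i(z_i)}$, at total cost $\bigO(L/\eta)$. The pointers that read more than $1/2$ form a valid set $H$ with certainty, so Lemma \ref{lem:conversion} applies. We abort if $|H|>k$. Otherwise we apply Lemma \ref{lem:moves}(ii) to the entries of $H$, with no features, $\sigma_i(z)=z$ and $g_{i,z}=1/2$. This costs $\bigO(\sqrt k/\eta)$, and a second use of Lemma \ref{lem:conversion} gives the estimates. In the costs below we omit the common factor $1/\eta$.

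(a) Take $J=0$, so that $\psi_i[z,\cdot\,]$ is constant. Add the feature $\sqrt\Lambda\,z\chi_z$ with $\Lambda=\sqrt k/(\vartheta Z)\le1$. By \eqref{eq:gwave} and \eqref{eq:sobolev}, this costs
\[
\bigO\Big(\int_0^\Lambda Z(1+\lambda^{-1/2})\,d\lambda\Big)=\bigO(Z\sqrt\Lambda)=\bigO(L).
\]
For the pointers, at most $k$ of the functions $g_{i,z_i}$ are nonzero. By Claim \ref{claim:step} and \eqref{eq:sobolev}, the pointers cost $\bigO(\sqrt k+\sqrt k/(\vartheta\sqrt\Lambda))=\bigO(L)$.

(b) Put
\[
\alpha=\sqrt k/Z\le1,\qquad L_0=(kZ^2)^{1/4}=Z\sqrt\alpha=\sqrt{k/\alpha},\qquad \zeta=\alpha^{3^{-J}/2},\qquad M=W^{4J}.
\]
Let $\psi$ be one of the $\psi_i$ or one of $z,z^2,\dots,z^J$. It vanishes at zero, has degree at most $J+1$, and its coefficients have $\ell_1$-norm at most $3^J$. For $0\le z\le W$, it follows that $|\psi(z)|\le M\min\{z,1\}$, that $|\psi[z,z]|\le M$, and that the coefficients of $\psi[z,\cdot\,]$ have $\ell_1$-norm at most $M$.

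First, add the features $\sqrt{\lambda_j}\,z^j$ for $j=1,\dots,J$ in order, where $\lambda_j=\alpha^{1-3^{-j}}$. Note that $1=\lambda_0\ge\lambda_1\ge\cdots$. Once the first $j$ are present, a polynomial of degree at most $j$ with coefficient norm at most $M$ has $|\cdot|_{F_i}\le M\lambda_j^{-1/2}$. For $\psi=z^j$, the function \eqref{eq:gpoly} has degree $j-1$. So the $j$-th feature costs
\[
\bigO\big(\lambda_jM^2Z\lambda_{j-1}^{-1/2}\big)=\bigO\big(M^2L_0\,\alpha^{3^{-j}/2}\big)=\bigO(M^2L_0\zeta).
\]

Second, add the feature $\sqrt\Lambda\,\psi_i(z)\chi_z$ with $\Lambda=\alpha/J^2$. Since $|\psi_i(z)|\le z$ on $[0,\vartheta_i]$, we have $(\sum_i\psi_i(z_i)^2)^{1/2}\le Z+M\sqrt k$. We also have $\lambda_J^{-1/2}=\zeta/\sqrt\alpha$ and $\sqrt k\le L_0\zeta$. By \eqref{eq:gwave} and \eqref{eq:sobolev}, the cost is
\[
\bigO\big(\Lambda M^2Z\lambda_J^{-1/2}+(Z+M\sqrt k)\sqrt\Lambda\big)=\bigO(M^2L_0\zeta+L_0/J).
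\]

Last, by Claim \ref{claim:step}, the pointers cost
\[
\bigO\Big(\sqrt k\Big(M\lambda_J^{-1/2}+\frac1{J^2\sqrt\Lambda}\Big)\Big)=\bigO(ML_0\zeta+L_0/J).
\]
The total is $\bigO(L)$ because $JM^2\le W^{9J}$.
\end{proof}

\subsection{Query complexity analysis}

Lemma \ref{lem:select} needs thresholds that few entries exceed. Algorithm \ref{alg:improve} obtains them from nested random samples, as in classical randomized selection \cite{FR}. It works with $x_i=q_i+b$, where $0\le b\le(SA)^{-1/2}$, so that $\|x\|\le2$. Its parameters are
\[
\eta_j=\frac{\epsilon}{40(j+1)^2},\qquad \delta_j=\frac1{100(j+1)^2},\qquad k_j=\frac S{\delta_j},\qquad Z_j^2=\frac{4\cdot2^{-j}}{\delta_j\eta_j^2}.
\]

\begin{algorithm}[t]
\caption{Quantum Policy Improvement}\label{alg:improve}
\begin{algorithmic}
\STATE {\bfseries input} a set of rows, shift $b$, precision $\epsilon$, initial threshold $\tau\ge\epsilon/4$.
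\STATE let $I_0$ hold all entries of these rows, and form $I_{j+1}$ by keeping each entry of $I_j$ independently with probability $1/2$.
\STATE in each row $s$, set $\theta_s=\tau$ and choose $\pi'(s)$ arbitrarily.
\FOR{each $j$ with $I_j\ne\emptyset$, in decreasing order}
\STATE run Lemma \ref{lem:select} on $I_j$ with $\eta_j,\delta_j,k_j,Z_j$, thresholds $\theta_s/\eta_j$ and $\vartheta=\tau/\eta_j$.
\STATE multiply the estimates by $\eta_j$ to obtain estimates $\widehat x_i$ of $x_i$ for $i\in H$.
\FOR{each row $s$}
\STATE increase $\theta_s$ by $5\eta_j$.
\STATE if the largest estimate $\widehat x_{s,a}$ in the row exists and exceeds $\theta_s-\eta_j$, set $\pi'(s)=a$ and $\theta_s=\widehat x_{s,a}+\eta_j$, and mark the row as resolved.
\ENDFOR
\ENDFOR
\STATE {\bfseries output} $\pi'$ and the set of resolved rows.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Correctness]\label{lem:correct}
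On a finite set of inputs, Algorithm \ref{alg:improve} has the following properties with probability at least $0.95$. In every resolved row, $\pi'$ is $\epsilon/4$-greedy. In every other row that it processes, all $x_{s,a}\le\tau+\epsilon/4$. With Lemma \ref{lem:select}(a), the number of queries is
\begin{equation}\label{eq:cost}
\bigO\Big(\min\Big\{\frac{S^{1/4}}{\epsilon\sqrt\tau},\ \frac1{\epsilon\tau}\Big\}\Big).
\end{equation}
\end{lem}

\begin{proof}
Fix $j$ and count the entries of $I_j$ that exceed every entry of $I_{j+1}$ in their row. List a row of $I_j$ in decreasing order. Its contribution is at most the number of entries discarded before the first one kept, which has mean at most $1$. So the count has mean at most $S$. Also $\sum_{i\in I_j}x_i^2$ has mean at most $4\cdot2^{-j}$. By Markov's inequality, the two quantities are at most $k_j$ and $\eta_j^2Z_j^2$ for all $j$, except with probability $2\sum_j\delta_j$.

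Suppose this holds. After a successful stage $j+1$, the threshold $\theta_s$ is at least every $x_i$ with $i\in I_{j+1}$ in row $s$. This is also vacuously true before the first stage. Hence the input satisfies the promise at stage $j$, and we apply Lemma \ref{lem:select} with $\cX$ restricted to the inputs that do. The total failure probability is at most $3\sum_j\delta_j<0.05$.

When $\pi'(s)$ is updated at stage $j$, we have $x_{s,\pi'(s)}\ge\theta_s-2\eta_j$. A stage $j$ without an update raises $\theta_s$ by $5\eta_j$. At the end, $\theta_s$ bounds the whole row. Both properties now follow from $5\sum_j\eta_j\le\epsilon/4$. Finally, stage $j$ costs at most \eqref{eq:cost} times $2^{-j/4}(j+1)^{\bigO(1)}$, and this factor is summable.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
The problem of Definition \ref{def:problem} can be solved with $\bigO(\cB)$ queries.
\end{thm}

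\begin{proof}
It suffices to find an $\epsilon/2$-greedy policy with probability $0.9$ on an arbitrary finite set of inputs, within a query bound $T=\bigO(\cB)$ that does not depend on the set. Indeed, take a $\rho$-net of the nonnegative unit vectors, with $\rho\le\epsilon/4$ and $\rho T$ small. As $\|O_q-O_{q'}\|=\bigO(\|q-q'\|)$, replacing $q$ by its nearest net point changes the output distribution by $\bigO(\rho T)$. An $\epsilon/2$-greedy policy for that point is $\epsilon$-greedy for $q$.

For the first and third terms of \eqref{eq:B}, take $b=(SA)^{-1/2}$ and $\tau=b+\epsilon/4$. An unresolved row has all $q_{s,a}\le\epsilon/2$, so any action is acceptable there. The bound \eqref{eq:cost} is both $\bigO(1/\epsilon^2)$ and $\bigO(S^{1/2}A^{1/4}/\epsilon)$.

For the second term we may assume $S\epsilon^2\le1$, since otherwise it is $\Omega(1/\epsilon^2)$. Take $b=0$ and run the algorithm twice. The first run has $\tau=\ell^2\epsilon$ and costs $\bigO(S^{1/4}\epsilon^{-3/2}/\ell)$. The rows that it leaves unresolved have all entries at most $2\ell^2\epsilon$.

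The second run treats these rows with $\tau=\epsilon/4$. In the stages $j>\ell$ we use Lemma \ref{lem:select}(a). By the geometric decay, their total cost is $\bigO(S^{1/4}\epsilon^{-3/2}/\ell)$. In the stages $j\le\ell$ we use part (b), with $J=\lceil\ell/2\rceil$ and $W=2\ell^2\epsilon/\eta_j=\bigO(\ell^4)$. In these stages
\[
\frac{Z_j^2}{k_j}\ge\frac{6400\cdot2^{-\ell}}{S\epsilon^2}\ge\Big(4+\frac1{S\epsilon^2}\Big)^{1/2}=2^{2^{\ell-1}}.
\]
Since $3^J\le3(\sqrt3)^\ell$, we obtain
\[
W^{9J}(k_j/Z_j^2)^{3^{-J}/4}\le2^{\bigO(\ell^2)-(2/\sqrt3)^\ell/24}=\bigO(1/\ell).
\]
So stage $j$ costs $\bigO(S^{1/4}\epsilon^{-3/2}/\ell)$ times $2^{-j/4}(j+1)^{\bigO(1)}$. Summing over $j$ finishes the proof.
\end{proof}

\section{Lower bound for quantum policy improvement}\label{sec:lower}

\subsection{General framework for the lower bound}

Fix orthonormal vectors $f_0,f_1,\dots,f_n\in\mathbb R^{S\times A}$. For $y\in\mathbb R^n$ with norm $r>0$, let
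\begin{equation}\label{eq:rotation}
G(y)=\sum_{i=1}^ny_i\big(\ket{f_i}\bra{f_0}-\ket{f_0}\bra{f_i}\big),
\qquad q=e^{G(y)}f_0=(\cos r)f_0+\frac{\sin r}{r}\sum_iy_if_i.
\end{equation}
The input unitary is $e^{G(y)}$, preceded by a fixed unitary that maps $\ket0$ to $f_0$.

We choose $y$ at random as follows. Let $X$ be a Hermitian matrix and $\ket\Omega$ a unit vector in the space on which it acts. Let $X_1,\dots,X_n$ be independent outcomes of measuring $X$ in the state $\ket\Omega$, and set $y_i=b+\eta X_i$ for fixed $b$ and $\eta>0$.

We purify this choice by keeping $n$ input registers in the initial state $\ket\Omega^{\otimes n}$ and replacing $X_i$ with the operator $X^{(i)}$ on register $i$. We also defer all measurements of the algorithm. A query is then an evolution for unit time with generator $G(y)\otimes C$, where $C$ acts on the control and has eigenvalues in $\{0,1,-1\}$. Let $\Psi_t$ be the joint state at query time $t\in[0,T]$. The evolution commutes with every $X^{(i)}$, so measuring these at the end reproduces the run on a random input. For an operator $B$ on one input register, write
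\[
\av B_t=\sum_{i=1}^n\bra{\Psi_t}B^{(i)}\ket{\Psi_t}.
\]

\begin{lem}[Rate of change]\label{lem:rate}
Let $B$ be Hermitian. Operations between queries preserve $\av B_t$, and during a query
\[
\Big|\frac d{dt}\av B_t\Big|\le2\eta\sqrt{\av{[B,X]^\dagger[B,X]}_t}.
\]
\end{lem}

\begin{proof}
Operations between queries do not act on the input registers. During a query, the only term of the generator that may fail to commute with $B^{(i)}$ is the one containing $X^{(i)}$. Since $[B,X]$ is anti-Hermitian,
\[
\frac d{dt}\av B_t=2\eta\operatorname{Re}\sum_i\bra{\Psi_t}\,[B,X]^{(i)}\otimes\ket{f_i}\bra{f_0}\otimes C\,\ket{\Psi_t}.
\]
The $i$-th term has modulus at most $\|(\ket{f_i}\bra{f_i})\Psi_t\|\cdot\|[B,X]^{(i)}\Psi_t\|$. The squares of the first factors sum to at most $1$, so the Cauchy--Schwarz inequality gives the result.
\end{proof}

We first apply the lemma with two actions, where the bound is essentially that of tomography \cite{ACGN}.

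\begin{lem}[Two actions]\label{lem:two}
Policy improvement requires $\Omega(\min\{1/\epsilon^2,\sqrt S/\epsilon\})$ queries.
\end{lem}

\begin{proof}
Let $n=\min\{S,\lfloor1/(2\epsilon^2)\rfloor\}$. Take $f_i=(\ket{i,1}-\ket{i,2})/\sqrt2$, and let $f_0$ be uniform over the same $2n$ entries. Let $b=0$ and $\eta=\epsilon$. Let $X$ and $B$ be two different Pauli matrices, with $B\ket\Omega=\ket\Omega$.

Then $r=\epsilon\sqrt n<\pi/4$, and row $i$ holds the nonnegative entries $(\cos r\pm X_i\sin r)/\sqrt{2n}$. They differ by more than $\epsilon$. So the output gives a $\pm1$-valued observable $M_i$ that agrees with $X_i$ with probability at least $2/3$. The involutions $B^{(i)}$ and $X^{(i)}M_i$ anticommute, so the squares of their expectations sum to at most $1$. Hence $\av B_T\le n\sqrt{8/9}$, whereas $\av B_0=n$. By Lemma \ref{lem:rate}, one query changes $\av B$ by at most $4\epsilon\sqrt n$. Thus $T=\Omega(\sqrt n/\epsilon)$.
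\end{proof}

\subsection{Constructing the hard distribution}

With many actions, the suboptimal entries will follow the spectral distribution of a tridiagonal matrix. An input register starts at one end of the corresponding path, and few registers can reach the other end. The matrix is designed so that our progress measure involves no other vertex of the path in its rate of change.

\begin{claim}[Tridiagonal matrix]\label{claim:matrix}
Let $C_0=4e^{12}$. For every $J\ge1$ there are a real symmetric tridiagonal matrix $Y$ and a real vector $\xi$, indexed by $0,\dots,J$, such that:
\begin{enumerate}
\item[(i)] the eigenvalues of $Y$ lie in $[1,5J^2]$;
\item[(ii)] $|Y_{j-1,j}|\le\sqrt2\cdot4^{J-j}$ for $1\le j\le J$;
\item[(iii)] $\xi_0=1$, $\|\xi\|\le C_0$, and $Y\xi=\beta\ket J$ with $|\beta|\le C_0$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\mu_0=1$ and $\mu_j=1/J+2^{j-J}$ for $1\le j\le J$, so that $\sum_{j\ge1}\mu_j\le3$. Define $Y$ by its quadratic form
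\[
\ip v{Yv}=\|v\|^2+\sum_{j=1}^J\frac1{\mu_j}\Big(\frac{v_j}{\sqrt{\mu_j}}-\frac{v_{j-1}}{\sqrt{\mu_{j-1}}}\Big)^2.
\]
As every $\mu_j\ge1/J$, the sum lies between $0$ and $4J^2\|v\|^2$, which gives (i). As every $\mu_j\ge2^{j-J}$, the identity $|Y_{j-1,j}|=\mu_j^{-3/2}\mu_{j-1}^{-1/2}$ gives (ii).

For (iii), let $a_0=1$ and $a_{j+1}=a_j+\mu_{j+1}\sum_{l\le j}\mu_la_l$, and put $\xi_j=\sqrt{\mu_j}\,a_j$. Then
\[
\sqrt{\mu_j}\,(Y\xi)_j=\mu_ja_j+\frac{a_j-a_{j-1}}{\mu_j}-\frac{a_{j+1}-a_j}{\mu_{j+1}},
\]
where the first fraction is absent for $j=0$ and the second for $j=J$. This equals $0$ for $j<J$ and $\sum_l\mu_la_l$ for $j=J$. The $a_j$ increase and satisfy $a_{j+1}\le(1+4\mu_{j+1})a_j$, so they are at most $e^{12}$. The bounds follow because $\sum_j\mu_j\le4$ and $\mu_J\ge1$.
\end{proof}

\subsection{Query complexity analysis}

\begin{lem}[Many actions]\label{lem:many}
Let $\delta=(10C_0)^{-2}$. Let $m$ be an integer with $1/\delta\le m\le A/2$, and put $J=\lceil\log_2\log_2(m/\delta)\rceil$. If $400J^4Sm\epsilon^2\le1$, then policy improvement requires $\Omega(S^{1/2}m^{1/4}/\epsilon)$ queries.
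\end{lem}

\begin{proof}
\emph{The instance.} Let $n=Sm$. Let $f_1,\dots,f_n$ be the basis vectors of the first $m$ actions of all rows, and let $f_0$ be uniform over the next $m$ actions of all rows. Add a basis vector $\ket\star$ to the space of Claim \ref{claim:matrix}, and take
\[
X=(-Y)\oplus0,\qquad \ket\Omega=\sqrt{1-p}\,\ket0+\sqrt p\,\ket\star,\qquad p=\frac\delta m,\qquad b=\frac3{2\sqrt n},\qquad \eta=2\epsilon.
\]
Each $X_i$ equals $0$ with probability $p$, in which case we call entry $i$ \emph{marked}. Otherwise $X_i\in[-5J^2,-1]$.

The hypothesis gives $\sqrt n\,y_i\in[1,3/2]$, and hence $r\in[1,3/2]$. On this interval $0<\cos r<0.55$ and $(\sin r)/r>0.66$. By \eqref{eq:rotation}, the table $q$ is nonnegative, and the entries in the support of $f_0$ are smaller than all $n$ random entries. A marked entry exceeds every unmarked one by at least $0.66\eta>\epsilon$.

In a row with exactly one marked entry, an $\epsilon$-greedy policy must therefore choose that entry. Repeat the algorithm a constant number of times and take the most frequent answer in each row. On every input, each such row is then answered correctly with probability at least $1-\delta$. Let $T$ be the resulting number of queries, and suppose for a contradiction that
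\[
\eta T\le\rho:=c\,(n\sqrt p)^{1/2},\qquad c=\frac1{100C_0}.
\]

\emph{Few registers reach $\ket J$.} Let $\Pi_j$ project onto the span of $\ket j,\dots,\ket J$, and let $d_j=\max_t\av{\Pi_j}_t$. For $j\ge1$ we have $\av{\Pi_j}_0=0$. Since $Y$ is tridiagonal,
\[
[\Pi_j,X]^\dagger[\Pi_j,X]=Y_{j-1,j}^2\big(\ket{j-1}\bra{j-1}+\ket j\bra j\big)\preceq Y_{j-1,j}^2\,\Pi_{j-1}.
\]
Lemma \ref{lem:rate} and Claim \ref{claim:matrix}(ii) now give $d_j/\rho^2\le4^{J-j+1}(d_{j-1}/\rho^2)^{1/2}$. We iterate this from $d_0\le n$, using $\sum_{l\ge0}(l+1)2^{-l}=4$. The choice of $J$ ensures that $p^{-2^{-J}}\le2$, and so
\begin{equation}\label{eq:far}
d_J\le256\rho^2\big(c^{-2}p^{-1/2}\big)^{2^{-J}}\le512\rho^2/c\le512\,n\sqrt p.
\end{equation}

\emph{The progress measure changes little.} Let $B=\ket\xi\bra\star+\ket\star\bra\xi$. Initially,
\[
\av B_0=2n\sqrt{p(1-p)}\ge n\sqrt p.
\]
By Claim \ref{claim:matrix}(iii), $[B,X]^\dagger[B,X]=\beta^2(\ket\star\bra\star+\Pi_J)$. The projector $\ket\star\bra\star$ commutes with $X$, so $\av{\ket\star\bra\star}_t=np$ at all times. Lemma \ref{lem:rate} and \eqref{eq:far} give
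\[
|\av B_T-\av B_0|\le2C_0\rho\,(513\,n\sqrt p)^{1/2}<n\sqrt p/2.
\]
Hence $\av B_T>n\sqrt p/2$.

\emph{A correct algorithm makes it small.} Let $M_i$ project onto the outputs that choose entry $i$. One entry is chosen per row, so $\sum_i\|M_i\Psi_T\|\le\sqrt{nS}=n/\sqrt m$. Given that entry $i$ is marked, its row has another marked entry with probability at most $mp=\delta$. So entry $i$ is marked and not chosen with probability at most $2p\delta$. Splitting the identity into $M_i$ and $I-M_i$, we get
\[
\big|\bra{\Psi_T}(\ket\xi\bra\star)^{(i)}\ket{\Psi_T}\big|\le\|\xi\|\big(\sqrt p\,\|M_i\Psi_T\|+\sqrt{2p\delta}\big).
\]
Summing over $i$ gives
\[
\av B_T\le2C_0n\sqrt p\,\big(m^{-1/2}+\sqrt{2\delta}\big)\le5C_0\sqrt\delta\,n\sqrt p=n\sqrt p/2.
\]
This is a contradiction. Therefore $2\epsilon T>\rho=c\,\delta^{1/4}S^{1/2}m^{1/4}$.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
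The problem of Definition \ref{def:problem} requires $\Omega(\cB)$ queries.
\end{thm}

\begin{proof}
Put $D=1/(S\epsilon^2)$, so that $\cB=(\sqrt S/\epsilon)\min\{\sqrt D,\,D^{1/4}/\ell,\,A^{1/4}\}$. For a small constant $c_1$, let
\[
m=\big\lfloor\min\{A/2,\ c_1D/\ell^4\}\big\rfloor.
\]
Suppose first that $m\ge1/\delta$. Since $m\le D$, we have $J=\bigO(\ell)$. So Lemma \ref{lem:many} applies when $c_1$ is small enough, and it gives $\Omega(\cB)$. If instead $m<1/\delta$, then $\min\{D^{1/4}/\ell,A^{1/4}\}=\bigO(1)$, and Lemma \ref{lem:two} gives $\Omega(\cB)$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Application to quantum policy iteration}

\textbf{Absolute accuracy:} Suppose that each chosen action must be within $\Delta\le\Gamma/2$ of the best one for the unnormalized function $Q^\pi$. Since $\|Q^\pi\|\le\Gamma\sqrt{SA}$, it suffices to take $\epsilon=\Delta/(\Gamma\sqrt{SA})$. One improvement step then uses the following numbers of calls to the evaluation circuit.
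\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Measurement histogram \cite{CKP} & $\widetilde\bigO(SA\,\Gamma^2/\Delta^2)$\\
Tomography \cite{ACGN} & $\widetilde\bigO(SA\,\Gamma/\Delta)$\\
Theorem \ref{thm:upper} & $\bigO(SA^{3/4}\,\Gamma/\Delta)$\\
\hline
\end{tabular}
\end{center}
This comparison is between methods that see $Q^\pi$ only through the state, and it does not depend on the cost of evaluation. The circuit need not be exact. If its output vector is within $c/\cB$ of $\ket{Q^\pi}$ for a small constant $c$, then each reflection has error $\bigO(c/\cB)$ and the algorithm still succeeds.

\medskip\noindent
\textbf{Access to the environment:} The lower bound also holds for algorithms that bypass the evaluation circuit and use the MDP oracles of \cite[Section 3.4]{CKP}. These give the rows and columns of the transition matrix and prepare the normalized reward state. Given a table $q$, take the rewards to be $q$ and send every action to one additional absorbing state with zero reward. The transitions are known, the reward oracle is $U$, and $Q^\pi=q$ on the original states for every policy. By Theorem \ref{thm:lower}, finding a deterministic policy that loses at most $\epsilon\|Q^*\|$ from every initial state takes $\Omega(\cB)$ queries in that model, whatever the method and the discount factor.

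\subsection{Application to the largest amplitude}

For $S=1$ and $\epsilon\le1/4$, finding an amplitude within $\epsilon$ of the largest one in a nonnegative state of dimension $A$ takes
\[
\Theta\Big(\min\Big\{\frac1{\epsilon^{3/2}\log\log(1/\epsilon)},\ \frac{A^{1/4}}\epsilon\Big\}\Big)
\]
queries. Suppose in addition that the largest amplitude is known to be at least $m\ge\epsilon$. Run Algorithm \ref{alg:improve} with $b=0$ and $\tau=m/2$, on a net of the inputs that satisfy this promise. By Lemma \ref{lem:correct} the row is resolved, and $\bigO(1/(\epsilon\sqrt m))$ queries suffice. This improves the dependence on $m$ in the query bound of \cite{RR} quadratically.

\section{Conclusion and discussions}

In this work, we determined how many calls to a coherent evaluation circuit are needed to extract a nearly greedy policy from a nonnegative value state. The bounds match up to a constant factor for all $S\ge1$, $A\ge2$ and $\epsilon\le1/2$. We end with three questions that our results leave open.

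First, Lemma \ref{lem:conversion} obtains the operations between queries from an equality of Gram matrices, and it gives no bound on their circuit size. It would be useful to reach the same query count with few gates and little memory.

Second, our algorithm needs a state without garbage. We have not treated circuits that entangle each pair $(s,a)$ with an unknown auxiliary state.

Last, our upper bound concerns a single improvement step. Successive value functions in policy iteration are related, so thresholds or records from one step might reduce the cost of the next.

\begin{thebibliography}{99}

\bibitem{CKP} E.~A. Cherrat, I.~Kerenidis and A.~Prakash. Quantum reinforcement learning via policy iteration. arXiv:2203.01889, 2022.

\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.

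\bibitem{RR} A.~G. Rattew and P.~Rebentrost. Non-linear transformations of quantum amplitudes: exponential improvement, generalization, and applications. arXiv:2309.09839, 2023.

\bibitem{BS} S.~S. Bharadwaj and K.~R. Sreenivasan. Accelerated search for global extrema in structured quantum signals. arXiv:2610.04024, 2026.

\bibitem{WYLC} D.~Wang, X.~You, T.~Li and A.~M. Childs. Quantum exploration algorithms for multi-armed bandits. In \emph{AAAI}, 2021.

\bibitem{Bae} E.~Bae. Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606, 2026.

\bibitem{WSKKR} D.~Wang, A.~Sundaram, R.~Kothari, A.~Kapoor and M.~Roetteler. Quantum algorithms for reinforcement learning with a generative model. In \emph{ICML}, 2021.

\bibitem{Dor} J.~F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.

\bibitem{Bel12} A.~Belovs. Learning-graph-based quantum algorithm for $k$-distinctness. In \emph{FOCS}, 2012.

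\bibitem{BKT} M.~Bun, R.~Kothari and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. In \emph{STOC}, 2018.

\bibitem{Amb07} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM Journal on Computing}, 37(1):210--239, 2007.

\bibitem{LZ} Q.~Liu and M.~Zhandry. On finding quantum multi-collisions. In \emph{EUROCRYPT}, 2019.

\bibitem{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek and M.~Szegedy. Quantum query complexity of state conversion. In \emph{FOCS}, 2011.

\bibitem{Bel15} A.~Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.

\bibitem{BY} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem{FG} E.~Farhi and S.~Gutmann. Analog analogue of a digital quantum computation. \emph{Physical Review A}, 57:2403, 1998.

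\bibitem{FR} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Communications of the ACM}, 18(3):165--172, 1975.

\end{thebibliography}

\end{document}
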